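\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ks}{k_{\mathrm s}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eB}{\varepsilon_{\mathrm B}}
\newcommand{\VE}{\mathbf V_{\mathrm E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Rateless Codes over Fading Wiretap Channels: Leakage at the Stopping Time and the Secret-Key Capacity of Sessions with I.I.D.\ Fixed-Length Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a rateless session over a fading wiretap channel, the key can be chosen after the transmission, once the channel states have been published. Khodaiemehr, Bagheri and Feng bounded the leakage of such sessions up to a preset cap. They also found the secret-key capacity when stopping depends only on the states and the eavesdropper (Eve) is never stronger than the legitimate receiver (Bob). We extend both results. First, for every state sequence and every code with a public dither, we prove a finite-length secrecy bound that needs no cap and lets an adaptive key length charge Eve only for the symbols actually sent. Second, for independent fading rounds of bounded length and bounded mean gain, we show that whatever Bob can decode under the realized states he can also decode, to first order, under an independent redraw of them. Third, under the same assumptions, we deduce a first-order converse for non-degraded sessions, all stopping rules and all public discussion of sublinear entropy. For i.i.d.\ rounds of fixed length the converse is tight: the secret-key capacity equals the secrecy capacity without state knowledge at the transmitter. For block Rayleigh fading this is the positive part of the difference of the two ergodic capacities. The rounds in which Eve was stronger thus cannot be discarded, although everyone learns which they are. This conclusion can fail once the round length grows logarithmically with the session.
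\end{abstract}

\begin{IEEEkeywords}
Rateless codes, secret-key agreement, privacy amplification, stopping times, block fading, non-degraded wiretap channels.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ rateless} transmitter (Alice) needs no channel knowledge while she sends, and she can postpone the choice of a secret key until the states are public. Khodaiemehr, Bagheri and Feng~\cite{KBF} proved a finite-length secrecy bound for this setting. If the legitimate receiver (Bob) stops the session upon decoding, their bound credits the eavesdropper (Eve) with all symbols up to a preset cap, sent or not. They also determined the secret-key capacity of degraded sessions with state-based stopping, and left open the converses for non-degraded sessions and for decoding-based stopping.

For non-degraded sessions the gap is of first order. Let $C_{\mathrm B,j}$ and $C_{\mathrm E,j}$ be the Gaussian capacities of symbol $j$. The scheme of~\cite{KBF} collects $\sum_j(C_{\mathrm B,j}-C_{\mathrm E,j})$ bits, whereas conditioning on the states leads only to the upper bound $\sum_j[C_{\mathrm B,j}-C_{\mathrm E,j}]^+$. Can the published states be used to leave the bad rounds out of the key? Over an erasure channel they can, by keeping the symbols that only Bob received. If each fading block is long enough to carry a reliable codeword, ARQ~\cite{ALSE} and layered coding~\cite{TLSP} give a positive key rate even when Eve is statistically as strong as Bob. For short blocks, the capacity results known to us concern a message chosen independently of the states~\cite{CK,LJSMJ} or unlimited public discussion~\cite{WBS}, and neither kind settles the question.

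We prove the following:
\begin{enumerate}[leftmargin=*]
\item a per-state secrecy bound at the actual stopping time, which implies the three total-variation bounds of~\cite[Thm.~1]{KBF} and removes the cap (Theorem~\ref{thm:secrecy});
\item for independent rounds of bounded length and bounded mean gain, the first-order invariance of what Bob can decode under a redraw of the states (Theorem~\ref{thm:redraw}), which is the main new step;
\item under the same assumptions, a converse for non-degraded sessions with arbitrary stopping (Theorem~\ref{thm:converse});
\item the secret-key capacity for i.i.d.\ rounds of fixed length and sublinear public discussion, in closed form for Rayleigh fading (Corollary~\ref{cor:cap}).
\end{enumerate}

\section{System Model}\label{sec:model}
\emph{Channels.} In round $r$ Alice sends $X_r\in\mathbb R^{L_r}$, and Bob and Eve receive
\begin{equation}\label{eq:channel}
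Y_r=\sqrt{\beta_r}\,X_r+N_r,\qquad Z_r=\sqrt{\gamma_r}\,X_r+N_r'.
\end{equation}
The noise vectors are independent and standard Gaussian; $\varphi$ denotes this law, or its density, in any dimension. The state of the round is $S_r=(\beta_r,\gamma_r)\in[0,\infty)^2$, and $\mathsf S=(S_r)_{r\ge1}$. The gains are the inverse noise variances of~\cite{KBF}. Section~\ref{sec:bounds} treats an arbitrary fixed $\mathsf S$. Sections~\ref{sec:redraw} and~\ref{sec:cap} assume
\begin{enumerate}[label=(F),leftmargin=*]
\item the states $S_r$ are independent, with laws $\mu_r$, and $L_r\le L$, $\E\beta_r\le\bar g$ and $\E\gamma_r\le\bar g$ for all $r$.
\end{enumerate}
The two gains of a round may be correlated and unbounded, and no order between them is required.

\emph{Protocols.} Alice and Bob hold private randomness $U_{\mathrm A}$ and $U_{\mathrm B}$, and $\mathsf Q$ is public randomness (code, dither, hash seed). These three, the states and the noises are mutually independent. A session has $\iota\ge1$ rounds and $\tau=\sum_{r\le\iota}L_r$ symbols, with $\E\tau<\infty$. The transcript $T$ collects all public messages, takes countably many values and determines $\iota$. The inputs are functions of $(U_{\mathrm A},\mathsf Q,T)$, so Alice may react to feedback. In Section~\ref{sec:cap} they satisfy
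\begin{equation}\label{eq:power}
\E\big[\|X_r\|^2\,\big|\,\iota\ge r\big]\le L_rP\quad\text{for all }r,
\end{equation}
where $P>0$. After the session $\mathsf S$ is published; this is free and is not counted in $T$. For a mere stopping rule, state-based or decoding-based, $T$ consists of $\iota$ and an abort flag, and the entropy of the geometric law gives
\begin{equation}\label{eq:HT}
H(T)\le1+\log(e\,\E\tau).
\end{equation}

\emph{Keys and the secrecy metric.} The key length $\ks$ is a function of $(\mathsf Q,\mathsf S,T)$. Alice's key $\mathbf M\in\{0,1\}^{\ks}$ is any function of $(U_{\mathrm A},\mathsf Q,\mathsf S,T)$, and Bob's estimate $\hat{\mathbf M}$ is any function of $(U_{\mathrm B},\mathsf Q,\mathsf S,T,Y^\iota)$. Eve's view is $\VE=(\mathsf Q,\mathsf S,T,Z^\iota)$. We put
\[
\eB=\Pr\{\hat{\mathbf M}\ne\mathbf M\},\qquad
\dtv=\E\sum_{\mathbf m\in\{0,1\}^{\ks}}\big[P(\mathbf m|\VE)-2^{-\ks}\big]^+ .
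\]
Thus $\dtv$ is the total variation distance from a key of the same length that is uniform given $\VE$. We write $\log$ for base $2$ and $\ln$ for base $e$. Divergences of conditional laws are averaged over the conditioning variables.

\emph{Dithered rateless codes.} In the protocols of~\cite{KBF}, a uniform word $\mathbf U\in\{0,1\}^k$ selects a fixed stream $(x_{\mathbf U,j})_{j\ge1}$ over $\mathbb Z_q$. Alice sends the constellation points labelled $\mathsf x_j=x_{\mathbf U,j}+D_j$, where the public dither $\mathbf D$ is i.i.d.\ uniform on $\mathbb Z_q$. The key is a $2$-universal hash of $\mathbf U$ with an independent seed. Let $\mathsf z_j$ be Eve's $j$-th scalar output, $W_j(z|x)$ its density given $\mathsf x_j=x$, and $\bar W_j=\frac1q\sum_xW_j(\cdot|x)$.

\section{Leakage Bounds at the Stopping Time}\label{sec:bounds}
For $\theta\in(0,1]$, Eve's accumulated R\'enyi information is, as in~\cite{KBF},
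\[
A_n=\sum_{j\le n}\frac1\theta\log\Big(\frac1q\sum_x\int W_j(z|x)^{1+\theta}\,\bar W_j(z)^{-\theta}dz\Big).
\]

\begin{theorem}[Secrecy at the stopping time]\label{thm:secrecy}
Fix $\mathsf S$ and a code as above. Let $T$ be any function of $\mathbf U$, $\mathbf D$, $U_{\mathrm B}$ and Bob's noise. Let $n(t)$ and $\ks(t)$ be the session length and the key length when $T=t$, and put
\begin{equation}\label{eq:kappa}
\kappa=\sum_{t:\ \ks(t)>0}2^{\ks(t)+A_{n(t)}-k}.
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If, for every $n$, the decision to stop by symbol $n$ does not use $D_{n+1},D_{n+2},\dots$, then
\begin{equation}\label{eq:secrecy}
\dtv\le2\,(\kappa/16)^{\theta/(1+\theta)}.
\end{equation}
\item Without dither, \eqref{eq:secrecy} holds with $A_n=\sum_{j\le n}\max_x\frac1\theta\log\int W_j(z|x)^{1+\theta}R_j(z)^{-\theta}dz$, for any positive densities $R_j$.
\item With the dither but without the condition in~(a), $\dtv\le2^{-\theta\omega}+\frac12\sqrt{2^\omega\kappa}$ for every $\omega\ge0$.
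\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume $0<\kappa<\infty$. Take $R_j=\bar W_j$ in (a) and (c), and let
\[
\Lambda_n=2^{-A_n}\prod_{j\le n}\frac{W_j(\mathsf z_j|\mathsf x_j)}{R_j(\mathsf z_j)} .
\]
Given the dither, let $p(\mathbf u,t,\mathbf z)$, $\mathbf z\in\mathbb R^{n(t)}$, be the joint density of the word, the transcript and Eve's outputs. Dropping the event $\{T=t\}$ gives
\begin{equation}\label{eq:dens}
p(\mathbf u,t,\mathbf z)\le2^{-k}\prod_{j\le n(t)}W_j(z_j|\mathsf x_j)=2^{A_{n(t)}-k}\Lambda_{n(t)}\prod_{j\le n(t)}R_j(z_j).
\end{equation}
For $v>0$, split $p$ into $p'=p\,\mathbf 1\{\Lambda_{n(t)}\le v\}$ and the rest. The distance is subadditive under this splitting, and the rest contributes at most its mass. For fixed $(t,\mathbf z)$, the leftover hash lemma in its second-moment form~\cite{ILL} bounds the contribution of $p'$, averaged over the seed, by $\frac12(2^{\ks(t)}\sum_{\mathbf u}p'(\mathbf u,t,\mathbf z)^2)^{1/2}$. Empty keys contribute nothing. Bound one factor $p'$ by~\eqref{eq:dens} and apply the Cauchy--Schwarz inequality jointly in $t$, $\mathbf z$ and the dither:
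\begin{equation}\label{eq:oneshot}
\dtv\le\Pr\{\Lambda_\tau>v\}+\tfrac12\sqrt{\kappa\,\E[\Lambda_\tau\mathbf 1\{\Lambda_\tau\le v\}]}.
\end{equation}

Let $\mathcal F_n$ be generated by $\mathbf U$, $U_{\mathrm B}$, all of Bob's noise, and the first $n$ dithers and noise samples of Eve. With the dither, $\mathsf x_{n+1}$ is uniform given $\mathcal F_n$, so $\Lambda_n^\theta$ is a nonnegative martingale starting at $1$. In (b) it is a supermartingale. Ville's maximal inequality gives $\Pr\{\sup_n\Lambda_n>2^\omega\}\le2^{-\theta\omega}$, and \eqref{eq:oneshot} with $v=2^\omega$ proves (c).

In (a) and (b), $\tau$ is a stopping time, hence $\E\Lambda_\tau^\theta\le1$. Since $\frac12\sqrt{\kappa y}\le y/v+\kappa v/16$, \eqref{eq:oneshot} yields
\[
\dtv\le\E\min\{1,\Lambda_\tau/v\}+\kappa v/16\le v^{-\theta}+\kappa v/16 .
\]
Take $v=(16/\kappa)^{1/(1+\theta)}$.
\end{IEEEproof}

With a fixed key length, a cap $\bar\tau$ and $|\mathcal T|$ transcripts, $\kappa\le|\mathcal T|\,2^{\ks+A_{\bar\tau}-k}$. Part (c) then implies the dithered bounds of~\cite[Thm.~1]{KBF}, and (b) with $\theta=1$ and $R_j\propto\max_xW_j(\cdot|x)$ implies the undithered ones. But the unsent symbols need not be paid for. By (a), for any probability weights $w(t)$ fixed in advance, the length
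\begin{equation}\label{eq:length}
\ks=\Big\lfloor k-A_\tau-\log\frac1{w(T)}-\Big(1+\frac1\theta\Big)\log\frac2\varepsilon+4\Big\rfloor^+
\end{equation}
gives $\dtv\le\varepsilon$. The sum in~\eqref{eq:kappa} cannot be replaced by its largest term: if Eve's gains vanish and $T$ reveals $b$ bits of $\mathbf U$, every key of fixed length has $\dtv\ge1-2^{k-b-\ks}=1-1/\kappa$.

At a fixed block length, the exponent $\theta/(1+\theta)$ is due to Hayashi~\cite{Hayashi}, and bounds like~\eqref{eq:oneshot}, including versions for the worst input, appear in~\cite{YSP}. Adaptive key lengths~\cite{TTL} and Kraft sums over transcripts~\cite{JYW} are used in quantum key distribution. Theorem~\ref{thm:secrecy} combines these ideas with optional stopping.

\section{What Published States Cannot Add}\label{sec:redraw}
Assume (F) and fix a number $n$ of rounds. Write $X$, $Y$, $Z$, $S$ for the $n$-tuples, $\mu=\prod_{r\le n}\mu_r$, and $\cN=n+\E\|X\|^2<\infty$. The notation $a\preceq b$ means:
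\[
\text{for every $\delta>0$ there is $c$, depending only on $(\delta,L,\bar g)$, such that } a\le\delta\cN+c\,b .
\]
This relation is transitive, and $a_1\preceq b$ and $a_2\preceq b$ imply $a_1+a_2\preceq b$. It does not depend on the unit of information, and we prove such statements in nats.

Two elementary bounds hold for every $a\ge1$. For a random set $J\subseteq\{1,\dots,n\}$, comparison with i.i.d.\ Bernoulli$(\frac1{1+a})$ indicators gives
\begin{equation}\label{eq:HJ}
H(J)\le n/a+\E|J|\ln a .
\end{equation}
Let $q_\beta$ be the centred Gaussian density with covariance $(1+a\beta)I$, in dimension at most $L$. The Cauchy--Schwarz inequality $\|y\|^2\le(1+a\beta)(\|x\|^2/a+\|y-\sqrt\beta x\|^2)$ gives, for all $x$ and $y$,
\begin{equation}\label{eq:point}
\ln\frac{\varphi(y-\sqrt\beta x)}{q_\beta(y)}\le\frac L2\ln(1+a\beta)+\frac{\|x\|^2}{2a}.
\end{equation}

\begin{lemma}[Few rounds carry little information]\label{lem:few}
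Let $(K,X,\Sigma,N,J)$ have any joint law, where $J$ is a set of rounds and $\Sigma$ determines a state vector $S$. Define $Y$ by~\eqref{eq:channel}. If $D(P_S\|\mu)\le\Delta$ and $D(P_{N|KX\Sigma}\|\varphi)\le\Delta$, then
\[
H(J)+I(K,X;Y_J|Y_{J^c},J,\Sigma)\preceq\E|J|+\Delta .
\]
The same holds for Eve's output.
\end{lemma}

\begin{IEEEproof}
With $\prod_{r\in J}q_{\beta_r}$ as reference output law, \eqref{eq:point} bounds the mutual information by
\[
D(P_{N_J|N_{J^c}KX\Sigma J}\|\varphi)+\frac L2\,\E\sum_{r\in J}\ln(1+a\beta_r)+\frac{\E\|X\|^2}{2a}.
\]
The first term is at most $D(P_{N|KX\Sigma J}\|\varphi)\le\Delta+H(J)$. For the second, $\ln(1+a\beta)\le2\ln a+\ln(1+\beta/a)$, and the Donsker--Varadhan inequality gives
\[
\E\sum_{r\le n}\ln(1+\beta_r/a)\le\Delta+\ln\E_\mu\prod_{r\le n}(1+\beta_r/a)\le\Delta+n\bar g/a .
\]
Use~\eqref{eq:HJ} and take $a$ large.
\end{IEEEproof}

The next lemma says that a little side information, generated without regard to the states, makes up exactly for a few missing outputs. It relies on the noise and has no analogue for a noiseless channel.

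\begin{lemma}[Repairing missing outputs]\label{lem:hint}
Let $s,\delta>0$. There are $\rho=\rho(s,\delta,L)\in(0,1]$ and a memoryless channel $X_r\to B_r$ with $I(X;B)\le\delta\cN$ and the following property. For each $\beta\le s$, a sample of $\sqrt\beta X_r+N_r$, with exactly the right law given $X_r$, can be generated from $B_r$ and from a conditionally independent such sample that is missing, independently of everything else, with probability $\rho$.
\end{lemma}

\begin{IEEEproof}
Fix $\pi\in(0,\frac12]$. Let $W_x=\varphi(\cdot-\sqrt s\,x)$, and let $\nu$ be the uniform density on the unit cube. There is $\alpha=\alpha(s,\pi,L)\in(0,1]$ such that $W_x\ge\alpha\nu$ whenever $\|x\|^2\le1/\pi$. For such $x$, let $B_r$ be blank with probability $1-\pi$ and otherwise have the density $(1+\alpha)W_x-\alpha\nu$. For all other $x$, let $B_r\sim W_x$. Put $\rho=\pi\alpha/(1-\pi)$.

The random map $w\mapsto\sqrt{\beta/s}\,w+\sqrt{1-\beta/s}\,N''$, with fresh $N''\sim\varphi$, turns $W_x$ into the desired law. If $B_r$ is not blank, apply this map to $B_r$. If $B_r$ is blank and the sample is present, output the sample. Otherwise apply the map to a draw from $\nu$. For $\|x\|^2>1/\pi$ the output law is clearly right. For $\|x\|^2\le1/\pi$ it is the image under the map of
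\[
\pi[(1+\alpha)W_x-\alpha\nu]+(1-\pi)[(1-\rho)W_x+\rho\nu]=W_x .
\]

The set $J$ of non-blank rounds has $\E|J|\le\pi\cN$ by Markov's inequality, and each non-blank density is at most $2W_x$. By~\eqref{eq:HJ} and~\eqref{eq:point} with $a=1/\pi$,
\[
I(X;B)\le H(J)+I(X;B_J|J)\le\pi\cN\Big(\frac32+\ln\frac2\pi+\frac L2\ln\Big(1+\frac s\pi\Big)\Big),
\]
which is at most $\delta\cN$ for small $\pi$.
\end{IEEEproof}

Call a joint law \emph{ideal} if $S\sim\mu$ is independent of $X$, a variable $V$ is drawn from an arbitrary kernel $P_{V|XS}$, and $(N,N')\sim\varphi$ is independent of $(V,X,S)$. One should think of $V$ as something Alice selects after seeing the states. Then $I(X;V|Y,S)$ measures how much of it Bob fails to learn.

\begin{theorem}[Redrawing the states]\label{thm:redraw}
Assume (F) and an ideal law. Let $S''$ be an independent copy of $S$, and let $Y''$ be Bob's output for the same input $X$ under the states $S''$, with fresh noise. Then
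\[
I(X;V|Y'',S,S'')\preceq I(X;V|Y,S).
\]
\end{theorem}

\begin{IEEEproof}
Let $\eta=I(X;V|Y,S)<\infty$ and fix $\delta\in(0,1)$. We shall draw several state vectors and sets of rounds, all independent of $X$; let $\mathcal A$ be their collection. A \emph{copy} $V_{\tilde S}$ is a sample from $P_{V|XS}(\cdot|X,\tilde S)$. Given $(X,\mathcal A)$, all copies, all single-round outputs and the variable $B$ of Lemma~\ref{lem:hint} are drawn independently. For finite families $\mathcal E,\mathcal F$ of these variables, put
\[
f(\mathcal E|\mathcal F)=I(X;\mathcal E|\mathcal F,\mathcal A),\qquad f(\mathcal E)=f(\mathcal E|\emptyset).
\]
This function obeys the chain rule and is nondecreasing in $\mathcal E$. By conditional independence it is nonincreasing in $\mathcal F$. Hence it is subadditive in $\mathcal E$, and
\begin{equation}\label{eq:tri}
f(\mathcal E|\mathcal F)\le f(\mathcal E|\mathcal F')+f(\mathcal F'|\mathcal F).
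\end{equation}
Its value depends on $\mathcal A$ only through the joint law of the states and index sets that occur in its arguments. We must bound $f(V|Y'')$.

\emph{Step 1: large gains.} Let $s>\bar g$. To \emph{redraw} round $r$ means to keep its state if $\beta_r>s$, and otherwise to replace it by an independent sample from $\mu_r(\cdot\,|\beta_r\le s)$. This operation is reversible with respect to $\mu_r$, and redrawing twice has the same law as redrawing once. Let $S'$ arise from $S$ by redrawing every round, and let $Y'$ be Bob's output under $S'$. We can couple the states so that $S'_r=S''_r$ outside $J=\{r:\max(\beta_r,\beta_r'')>s\}$. Since $\E|J|\le2n\bar g/s$, Lemma~\ref{lem:few} with $\Delta=0$ allows us to fix $s=s(\delta,L,\bar g)$ such that
\begin{equation}\label{eq:step1}
f(V|Y'')\le f(V|Y'_{J^c})\le f(V|Y')+f(Y'_J|Y'_{J^c})\le f(V|Y')+\delta\cN .
\end{equation}

\emph{Step 2: nearby copies are jointly decodable.} Take $\rho$ and $B$ from Lemma~\ref{lem:hint}. Let $m=g^2$ for an integer $g$ to be chosen, with $t_1=\lfloor\rho m\rfloor\ge1$. Say that $\tilde S$ is \emph{at distance $t$} from $S$ if it is obtained by selecting each round independently with probability $1-(1-1/m)^t$ and redrawing the selected rounds. Distances add when such steps are composed. We claim that
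\begin{equation}\label{eq:near}
f(V_{\tilde S}|Y,B)\le\eta\quad\text{if $\tilde S$ is at distance $t\le t_1$ from $S$.}
\end{equation}
The selection probability is at most $\rho$. Enlarge the selected set at random to a set $F$ that contains each round independently with probability $\rho$. Redrawing preserves $\mu$, so $F$ is independent of $\tilde S\sim\mu$. We have $\tilde S_r=S_r$ if $r\notin F$ or $\tilde\beta_r>s$. Put $\tilde Y_r=Y_r$ if $\tilde\beta_r>s$. Otherwise generate $\tilde Y_r$ by Lemma~\ref{lem:hint} with gain $\tilde\beta_r$, treating $Y_r$ as missing when $r\in F$. Then $(X,\tilde S,V_{\tilde S},\tilde Y)$ has the law of $(X,S,V,Y)$. Moreover, $\tilde Y$ is generated from $(Y,B,\mathcal A)$, and $V_{\tilde S}$ is independent of $(Y,B,\mathcal A,\tilde Y)$ given $(X,\tilde S)$. Therefore
\[
f(V_{\tilde S}|Y,B)=I(X;V_{\tilde S}|Y,B,\mathcal A,\tilde Y)\le I(X;V_{\tilde S}|\tilde Y,\tilde S)=\eta .
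\]

Let $\Gamma=f(B)+\sum_rf(Y_r)$. By~\eqref{eq:point} with $a=1$, $\Gamma\le c_0\cN$ with $c_0=2+\frac L2\ln(1+\bar g)$. The same $B$ serves all copies. Every family $\mathcal E$ of $j$ copies at distances at most $t_1$ from $S$ thus satisfies
\begin{equation}\label{eq:family}
f(\mathcal E)\le\Gamma+j\eta,\qquad f(\mathcal E|Y)\le\delta\cN+j\eta .
\end{equation}

\emph{Step 3: a family that varies slowly with $S$.} For $0\le u\le t_1$, let $\cC_u$ consist of $m^{3u}$ copies at distance $u$ from $S$, with $\cC_0=\{V\}$ and all state vectors conditionally independent given $S$. Put $\cW_t=\cC_0\cup\dots\cup\cC_t$ and $M=\sum_{u\le t_1}m^{3u}$. By~\eqref{eq:family} and the chain rule we can fix $t<t_1$ with
\begin{equation}\label{eq:pigeon}
f(\cW_{t+1}|\cW_t)\le(\Gamma+M\eta)/t_1 .
\end{equation}

Let $\tilde V$ be one more copy at distance $u$, whose state vector is conditionally independent of those of $\cC_u$ given $S$. The $m^{3u}+1$ copies are exchangeable, so the terms in the chain rule for $f(\cC_u,\tilde V)$ are nonincreasing. The last term is at most the mean, and \eqref{eq:family} gives
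\begin{equation}\label{eq:sat}
f(\tilde V|\cC_u)\le\eta+\Gamma m^{-3u}.
\end{equation}
Now let $\bar S$ be a fresh vector at distance $1$ from $S$, and build $\bar\cW_t$ around $\bar S$ as $\cW_t$ was built around $S$. Each of its $m^{3u}$ copies of level $u$ is at distance $u+1$ from $S$. By~\eqref{eq:sat} and subadditivity,
\begin{equation}\label{eq:xi}
f(\bar\cW_t|\cW_{t+1})\le\sum_{u\le t}m^{3u}\big(\eta+\Gamma m^{-3(u+1)}\big)\le\xi:=M\eta+\Gamma/m^2 .
\end{equation}

\emph{Step 4: exchanging the states.} Assign each round independently and uniformly to one of $m$ classes $E_1,\dots,E_m$. For integers $a,b\ge0$ with $a+b\le m$, let $O(a,b)$ consist of $Y'$ on the first $a$ classes and $Y$ on the last $b$ classes. Define
\[
\Phi(a,b)=f(\cW_t|O(a,b)),\qquad\Psi(a,b)=f(\cW_{t+1}|\cW_t,O(a,b)).
\]
Both are nonnegative and nonincreasing in each argument.

Suppose $a+b<m$, and write $O=O(a,b)$ and $E=E_{a+1}$. Relabelling the classes shows that $\Phi(a,b+1)=f(\cW_t|O,Y_E)$. Swapping $S$ and $S'$ on $E$ preserves the joint law of $(S,S')$ and the classes, and it does not affect $O$. It turns $S$ into a vector $\bar S$ at distance $1$ from $S$. Hence
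\[
\Phi(a,b+1)=f(\bar\cW_t|O,Y'_E),\qquad f(\cW_t|O)=f(\bar\cW_t|O).
\]
It follows that
\begin{align}
\Phi(a+1,b)-\Phi(a,b+1)&=f(Y'_E|O,\cW_t)-f(Y'_E|O,\bar\cW_t)\notag\\
&\le f(Y'_E|O,\cW_t)-f(Y'_E|O,\cW_{t+1})+\xi\notag\\
&=\Psi(a,b)-\Psi(a+1,b)+\xi .\label{eq:swap}
\end{align}
The two equalities use the chain rule, and the inequality uses~\eqref{eq:tri} and~\eqref{eq:xi}.

Summed over $a+b=i-1$, the left side of~\eqref{eq:swap} telescopes to $\Phi(i,0)-\Phi(0,i)$. Sum also over $i=m-g+1,\dots,m$. For each of the $m$ values of $b$, the $\Psi$-terms then telescope in $a$ to at most $\Psi(0,0)$. Some $i>m-g$ therefore satisfies
\[
\Phi(i,0)\le\Phi(0,i)+g\Psi(0,0)+m\xi .
\]
Since $V\in\cW_t$, we have $f(V|Y')\le\Phi(i,0)$. The family $O(0,i)$ omits each $Y_r$ with probability less than $1/g$, independently of the states. By~\eqref{eq:tri} and~\eqref{eq:family},
\[
\Phi(0,i)\le f(\cW_t|Y)+\Gamma/g\le\delta\cN+M\eta+\Gamma/g .
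\]
Together with~\eqref{eq:pigeon}, this gives
\[
f(V|Y')\le\delta\cN+\Big(\frac1g+\frac g{t_1}+\frac1m\Big)c_0\cN+\Big(1+\frac g{t_1}+m\Big)M\eta .
\]
As $t_1=\lfloor\rho g^2\rfloor$, the middle term is at most $\delta\cN$ for some $g=g(\delta,L,\bar g)$. With~\eqref{eq:step1} we obtain $f(V|Y'')\le3\delta\cN+c\eta$, where $c$ depends only on $(\delta,L,\bar g)$.
\end{IEEEproof}

Conditionally independent copies are a familiar tool for information inequalities~\cite{ZY}, the averaging over $i$ is modelled on the pinning argument of~\cite{Montanari}, and Lemma~\ref{lem:hint} rests on a Doeblin minorization. The statement is in the spirit of the G\'acs--K\"orner theorem~\cite{GK}, but here the input is an arbitrary code and its decodable part can be large.

Theorem~\ref{thm:redraw} lets us replace $V$ by a variable chosen without the states. Define the Csisz\'ar--K\"orner secrecy capacity~\cite{CK} of one round with energy $p$ as
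\begin{equation}\label{eq:Cr}
C_r(p)=\sup\big[I(V;Y_r|V_0,S_r)-I(V;Z_r|V_0,S_r)\big].
\end{equation}
The supremum is over $(V_0,V,X_r)$ \emph{independent of the state} and of the noises, with $\E\|X_r\|^2\le p$. The function $C_r$ is finite, nonnegative and nondecreasing, and time sharing through $V_0$ makes it concave.

\begin{proposition}[Selection after the session]\label{prop:ideal}
Under (F), every ideal law satisfies
\[
I(X;V|Z,S)-\sum_{r\le n}C_r(\E\|X_r\|^2)\preceq I(X;V|Y,S).
\]
\end{proposition}

\begin{IEEEproof}
Keep the notation $f$, and assume that the right side is finite. Then so is $\eta'=f(V|Y'')$. Let $\cC$ consist of $j$ copies whose state vectors are i.i.d.\ with law $\mu$ and independent of $(S,S'')$. By subadditivity, $f(\cC|Y)\le j\eta'$ and $f(\cC,V)\le f(Y'')+(j+1)\eta'$. As in~\eqref{eq:sat}, exchangeability gives $f(V|\cC)\le\eta'+c_0\cN/j$. By~\eqref{eq:tri},
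\begin{equation}\label{eq:star}
f(V|Z)\le\big[f(\cC|Z)-f(\cC|Y)\big]+(j+1)\eta'+c_0\cN/j .
\end{equation}
Let $V^*$ consist of $\cC$ and its state vectors. The pair $(V^*,X)$ is independent of $S$ and of the noises, so the bracket equals $I(V^*;Y|S)-I(V^*;Z|S)$. With $V_{0,r}=(Y^{r-1},Z_{r+1}^n,(S_i)_{i\ne r})$, this difference telescopes into
\[
\sum_{r\le n}\big[I(V^*;Y_r|V_{0,r},S_r)-I(V^*;Z_r|V_{0,r},S_r)\big].
\]
The triple $(V_{0,r},V^*,X_r)$ is independent of $(S_r,N_r,N_r')$, so the $r$-th term is at most $C_r(\E\|X_r\|^2)$. In~\eqref{eq:star}, first choose $j$ large and then apply Theorem~\ref{thm:redraw} to $\eta'$.
\end{IEEEproof}

\section{Secret-Key Capacity of Non-Degraded Sessions}\label{sec:cap}
Conditioning on a transcript biases the states and the noises. We remove this bias with Marton's sequential coupling~\cite{Marton}, keeping track of the information that the coupling reveals.

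\begin{lemma}[Coupling]\label{lem:couple}
Let $\Omega=(\Omega_1,\dots,\Omega_n)$ and $A$ satisfy $D(P_{\Omega|A}\|\nu)\le\Delta<\infty$ for a product law $\nu=\prod_r\nu_r$. From $(A,\Omega)$ one can generate $\hat\Omega\sim\nu$, independent of $A$, such that $J=\{r:\hat\Omega_r\ne\Omega_r\}$ satisfies $\E|J|+I(A;\Omega,\hat\Omega)\preceq\Delta$.
\end{lemma}

\begin{IEEEproof}
Let $p_r$ be the density of $\Omega_r$ given $(A,\Omega^{r-1})$ with respect to $\nu_r$, and let $d_r=\int[1-p_r]^+d\nu_r$. Independently for each $r$, keep $\hat\Omega_r=\Omega_r$ with probability $\min\{1,1/p_r(\Omega_r)\}$, and otherwise draw $\hat\Omega_r$ from the density $[1-p_r]^+/d_r$. Given $(A,\Omega^{r-1},\hat\Omega^{r-1})$, the law of $\hat\Omega_r$ is $\nu_r$, and $r\in J$ with probability $d_r$. Pinsker's inequality and the chain rule give $\sum_r\E d_r^2\le\Delta/2$, hence $\E|J|\le\sqrt{n\Delta/2}\preceq\Delta$.

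The replacement densities are at most $1/d_r$, so
\[
I(A;\Omega,\hat\Omega)\le I(A;\Omega)+H(J)+I(A;\hat\Omega_J|\Omega,J)\le\Delta+H(J)+\sum_r\E\Big[d_r\ln\frac1{d_r}\Big].
\]
Conclude by~\eqref{eq:HJ} and $d\ln(1/d)\le1/a+d\ln a$.
\end{IEEEproof}

\begin{proposition}[Biased states and noises]\label{prop:robust}
Let $\mu$ be as in (F). Let $(K,X,S,N,N')$ have any joint law with $K$ discrete, define $Y$ and $Z$ by~\eqref{eq:channel}, and put
\[
\Delta=D(P_{S|X}\|\mu)+D(P_{NN'|KXS}\|\varphi)+H(K|Y,S).
\]
Then $H(K|Z,S)-\sum_{r\le n}C_r(\E\|X_r\|^2)\preceq\Delta$.
\end{proposition}

\begin{IEEEproof}
Assume $\Delta<\infty$. By Lemma~\ref{lem:couple} with $A=X$, generate from $(X,S)$ a vector $\hat S\sim\mu$ independent of $X$. With $\Sigma=(S,\hat S)$ we have $I(X;\Sigma)\preceq\Delta$ and $P_{NN'|KX\Sigma}=P_{NN'|KXS}$. Apply the lemma again, with $A=(K,X,\Sigma)$, to obtain $(\hat N,\hat N')\sim\varphi$ independent of $(K,X,\Sigma)$. Let $\hat Y,\hat Z$ be the outputs for the input $X$ with the hatted states and noises. They agree with $Y,Z$ outside a set $J$ with $\E|J|\preceq\Delta$.

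Lemma~\ref{lem:few} gives
\begin{equation}\label{eq:hatY}
H(K|\hat Y,\Sigma)\le H(J)+H(K|Y_{J^c},J,\Sigma)\le H(J)+H(K|Y,S)+I(K;Y_J|Y_{J^c},J,\Sigma)\preceq\Delta .
\end{equation}
The same argument, with Lemma~\ref{lem:few} applied to $\hat Z$, bounds $H(K|Z,\Sigma)$ by $H(K|\hat Z,\Sigma)$ plus a term $\preceq\Delta$. Also $I(K;\hat S|Z,S)\le I(X;\hat S|S)\preceq\Delta$, because $\hat S$ was generated from $(X,S)$. Hence
\begin{equation}\label{eq:hatZ}
H(K|Z,S)\le H(K|\hat Z,\Sigma)+\zeta\quad\text{with }\zeta\preceq\Delta .
\end{equation}

Put $V=(K,S)$. The law of $(V,X,\hat S,\hat N,\hat N')$ is ideal. Since the hatted noises are independent of $(K,X,\Sigma)$,
\begin{align*}
I(X;V|\hat Y,\hat S)&=I(X;S|\hat Y,\hat S)+I(X;K|\hat Y,\Sigma)\le I(X;\Sigma)+H(K|\hat Y,\Sigma)\preceq\Delta,\\
H(K|\hat Z,\Sigma)&=I(X;K|\hat Z,\Sigma)+H(K|X,\Sigma)\le I(X;V|\hat Z,\hat S)+H(K|\hat Y,\Sigma).
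\end{align*}
Now combine Proposition~\ref{prop:ideal} with~\eqref{eq:hatY} and~\eqref{eq:hatZ}.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:converse}
Assume (F). For every $\delta>0$ there is $c=c(\delta,L,\bar g,P)$ with the following property. Every protocol satisfying~\eqref{eq:power} has an event $\cG$, possibly involving auxiliary randomness, with $\Pr(\cG)\ge1-\eB-\dtv$ and
\begin{equation}\label{eq:conv}
\E[\ks\mathbf 1_{\cG}]\le\E\sum_{r\le\iota}C_r(L_rP)+\delta\,\E\tau+c\,(H(T)+1).
\end{equation}
In particular, for a fixed key length the right side bounds $(1-\eB-\dtv)\ks$.
\end{theorem}

\begin{IEEEproof}
Let $\Xi$ be uniform on $[0,1]$ and independent of the session, and put
\[
\cG=\{\hat{\mathbf M}=\mathbf M\}\cap\{\Xi\,P(\mathbf M|\VE)\le2^{-\ks}\}.
\]
The second event fails with probability exactly $\dtv$. Moreover, $\Pr\{\mathbf M=\mathbf m,\cG|\VE\}\le2^{-\ks}$ for every $\mathbf m$. Let $\cG_t=\cG\cap\{T=t\}$. Since $T$ is part of $\VE$,
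\begin{equation}\label{eq:ent}
\sum_t\Pr(\cG_t)H(\mathbf M|\VE,\cG_t)\ge\E\big[\mathbf 1_{\cG}\big(\ks+\log\Pr(\cG|\VE)\big)\big]\ge\E[\ks\mathbf 1_{\cG}]-1 .
\end{equation}

Fix $t$ with $\Pr(\cG_t)>0$, let $n$ be its number of rounds, and put $\mathsf R=(\mathsf Q,(S_r)_{r>n})$. Under the original law, $(\mathsf R,U_{\mathrm A})$, $S$, $(N,N')$ and $U_{\mathrm B}$ are independent. The law $\tilde P=\Pr(\cdot|\cG_t)$ has divergence $\log(1/\Pr(\cG_t))$ from the original one. By the chain rule,
\[
D(\tilde P_{S|\mathsf RU_{\mathrm A}}\|\mu)+D(\tilde P_{NN'|\mathsf RU_{\mathrm A}S}\|\varphi)+D(\tilde P_{U_{\mathrm B}|\mathsf RU_{\mathrm A}SNN'}\|P_{U_{\mathrm B}})\le\log\frac1{\Pr(\cG_t)} .
\]
Under $\tilde P$, the input is a function of $(\mathsf R,U_{\mathrm A})$ and the key is a function of $(\mathsf R,U_{\mathrm A},S)$. By convexity, the first two terms therefore dominate $D(\tilde P_{S|X\mathsf R}\|\mu)$ and $D(\tilde P_{NN'|\mathbf MXS\mathsf R}\|\varphi)$. The key is also a function of $(\mathsf R,U_{\mathrm B},S,Y)$, so $H(\mathbf M|Y,S,\mathsf R)=I(\mathbf M;U_{\mathrm B}|Y,S,\mathsf R)$, which is at most the third term. Apply Proposition~\ref{prop:robust} with $K=\mathbf M$ to $\tilde P$ conditioned on each value of $\mathsf R$. We have just shown that the average of $\Delta$ over $\mathsf R$ is at most $\log(1/\Pr(\cG_t))$.

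By concavity there are $\lambda_r\ge0$ such that
\[
0\le C_r(p)\le\ell_r(p):=C_r(L_rP)+\lambda_r(p-L_rP)\quad\text{for all }p\ge0 .
\]
Replace $C_r$ by the affine function $\ell_r$, average over $\mathsf R$, and sum over $t$ with weights $\Pr(\cG_t)$. We have $\sum_t\Pr(\cG_t)\log(1/\Pr(\cG_t))\le H(T)+1$. By~\eqref{eq:power}, the weighted sum of the sizes $\cN$ is at most $(1+P)\E\tau$. After rescaling $\delta$, \eqref{eq:ent} gives
\begin{equation}\label{eq:local}
\E[\ks\mathbf 1_{\cG}]\le\E\Big[\mathbf 1_{\cG}\sum_{r\le\iota}\ell_r(\|X_r\|^2)\Big]+\delta\,\E\tau+c\,(H(T)+1).
\end{equation}
Since $\ell_r\ge0$, we may drop the indicator on the right, and \eqref{eq:power} yields~\eqref{eq:conv}.
\end{IEEEproof}

Conditioning on success follows the change-of-measure method of~\cite{TW}. The derivation of~\eqref{eq:local} applies equally to every subevent of $\cG$. By~\eqref{eq:HT}, the last term of~\eqref{eq:conv} is $O(\log\E\tau)$ for every stopping rule.

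\begin{corollary}[Secret-key capacity]\label{cor:cap}
Let the rounds have a fixed length $L$ and i.i.d.\ states with finite mean gains, and put $C=C_1(LP)/L$. Consider sequences of protocols that satisfy~\eqref{eq:power}, $\E\tau\to\infty$ and $H(T)=o(\E\tau)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\eB,\dtv\to0$ and $\ks$ never exceeds a constant times $\E\tau$, the supremum of the attainable limits of $\E\ks/\E\tau$ is $C$.
\item For fixed key lengths with $\eB\le\varepsilon_1$ and $\dtv\le\varepsilon_2$, where $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2<1$, that supremum is $C/(1-\varepsilon_1-\varepsilon_2)$.
\item If every session uses energy at most $P\tau$, then $\Pr\{\ks>C\tau+\epsilon\,\E\tau\}\le\eB+\dtv+o(1)$ for every $\epsilon>0$.
\end{enumerate}
If one of $\beta_1,\gamma_1$ is stochastically larger than the other, as for Rayleigh fading with any Bob--Eve correlation, then
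\begin{equation}\label{eq:ordered}
C=\Big[\E\,\tfrac12\log(1+\beta_1P)-\E\,\tfrac12\log(1+\gamma_1P)\Big]^+ .
\end{equation}
\end{corollary}

\begin{IEEEproof}
The upper bounds in (a) and (b) follow from Theorem~\ref{thm:converse} by letting $\E\tau\to\infty$ and then $\delta\downarrow0$. For (c), apply~\eqref{eq:local} to $\cG'=\cG\cap\{\ks>C\tau+\epsilon\,\E\tau\}$, with all $\lambda_r$ equal. Then $\sum_{r\le\iota}\ell_r(\|X_r\|^2)\le C\tau$, and so $\epsilon\Pr(\cG')\le\delta+o(1)$ for every $\delta>0$.

Achievability is classical~\cite{CK}; we recall the argument. Fix $(V_0,V,X_1)$ in~\eqref{eq:Cr}, with the two informations $I_{\mathrm B}>I_{\mathrm E}$. Use $n$ rounds and $k=\lfloor n(I_{\mathrm B}-\epsilon)\rfloor$. Draw in public i.i.d.\ variables $V_{0,r}$ and, independently for each word $\mathbf u$, symbols $V_r(\mathbf u)$ from $P_{V|V_0}$. Alice draws $X_r$ privately from $P_{X_1|VV_0}$. Bob's error probability vanishes by Shannon's random-coding bound and the law of large numbers. The derivation of~\eqref{eq:oneshot} applies round by round, with the codebook and the states in place of the dither, with $P_{Z_r|V_rV_{0,r}S_r}$ and $P_{Z_r|V_{0,r}S_r}$ in place of $W_j$ and $R_j$, and with $A_\tau=n(I_{\mathrm E}+\epsilon)$. Then $\Lambda_\tau\to0$ in probability, and $\ks=\lfloor n(I_{\mathrm B}-I_{\mathrm E}-3\epsilon)\rfloor$ gives $\kappa\to0$. Taking $v=1$ shows $\dtv\to0$.

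For (b), use early termination as in~\cite{PPV}, decided by a public coin. With probability $\varepsilon_1-\epsilon$, stop after one round and let Alice output a private uniform string. With probability $\varepsilon_2-\epsilon$, stop after one round and let both output the zero string. Otherwise run the code above.

Formula~\eqref{eq:ordered} is the known evaluation of~\eqref{eq:Cr} for ordered fading~\cite{LJSMJ}. Each information in~\eqref{eq:Cr} involves the law of only one gain. We may therefore couple the gains monotonically and make the weaker output a degraded version of the stronger. If Eve is stronger, the difference is at most $0$. If Bob is stronger, it is at most $I(X_1;Y_1|Z_1,S_1)$. A coordinate of power $p$ contributes to this at most $\E\,\frac12\log\frac{1+\beta_1p}{1+\gamma_1p}$~\cite{LH}, which is concave and nondecreasing in $p$. An i.i.d.\ Gaussian $V=X_1$ attains the resulting bound.
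\end{IEEEproof}

A fixed sequence of bounded gains, with rounds of bounded length, satisfies (F) with point masses, and point masses are ordered. Theorem~\ref{thm:converse} then has the leading term $\E\sum_{j\le\tau}[C_{\mathrm B,j}-C_{\mathrm E,j}]^+$. To first order, this extends the per-state converse of~\cite[Thm.~2]{KBF} to non-degraded sessions and decoding-based stopping. Under ordered i.i.d.\ fading, \eqref{eq:ordered} moves the positive part outside the sum. For bounded gains, the shaped rateless lattice codes of~\cite[Cor.~1]{KBF} come within any $\epsilon$ of the rate $\frac1\tau\sum_{j\le\tau}(C_{\mathrm B,j}-C_{\mathrm E,j})$. They thus achieve the secret-key capacity under bounded, ordered i.i.d.\ fading, even if Eve is stronger in a positive fraction of the rounds.

\section{Examples}\label{sec:ex}
\emph{Key length at the stopping time.} In~\cite{KBF} the key length is $k-A_{\bar\tau}-\log|\mathcal T|$ minus the overhead $\theta^{-1}\log\frac4\varepsilon+2\log\frac2\varepsilon$. With uniform weights and the same $\theta$, the length~\eqref{eq:length} is larger by $A_{\bar\tau}-A_\tau+\theta^{-1}+\log\frac2\varepsilon+4$ bits before rounding. For $\theta=0.05$ and $\varepsilon=10^{-6}$, the constant part is about $45$ bits. With the value $0.51$ bits per symbol reported there for $4$-PAM and Eve at $0$~dB, each unsent round of $114$ symbols returns about $58$ more.

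\emph{Fixed key length.} Suppose that there is one transcript per round, plus an abort at the cap, and that every round adds at least one bit to $A_n$. Then $\sum_t2^{A_{n(t)}}\le3\cdot2^{A_{\bar\tau}}$. The acknowledgement costs at most $\log3$ bits instead of $\log|\mathcal T|$, for any number of rounds.

\emph{Rayleigh fading.} Let $\beta_1$ and $\gamma_1$ be independent and exponential, with ratio of means $G\ge1$, so that $\Pr\{\beta_1/\gamma_1>x\}=G/(G+x)$. As $P\to\infty$, the mean of the per-state bound tends to $\frac12\log(1+G)$ bits per symbol, while $C\to\frac12\log G$. For $G=1$, Bob is stronger in half of the rounds and the per-state bound approaches half a bit, but the capacity is zero.

\emph{Long rounds.} The bound on the round length cannot be dropped. Let $\beta_r$ and $\gamma_r$ be independent and uniform on $\{0,1\}$, so that \eqref{eq:ordered} is zero. As in~\cite{ALSE}, send in each of $n$ rounds an independent message at a rate $R<\frac12\log(1+P)$, with error probability $e^{-\Omega(L)}$. Keep the messages of the rounds with $S_r=(1,0)$. The key is perfectly secret and has mean rate $R/4$. It is reliable once $L\ge c_1\log n$ for a large enough constant $c_1$. The constant $c$ in~\eqref{eq:conv} must therefore grow with $L$. Our proof makes it very large, so Theorem~\ref{thm:converse} gives no useful numerical bound for sessions as short as those simulated in~\cite{KBF}.

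\section{Conclusion}
With an adaptive key length, a dithered rateless code pays for the symbols it has sent and for the transcript that occurred, and no cap is needed. For i.i.d.\ fading rounds of fixed length, the publication of the states, decoding-based stopping and public discussion of sublinear entropy, even when combined, do not raise the key rate at vanishing error and leakage above the secrecy capacity without state knowledge at the transmitter. We have not determined the capacity for rounds that grow with the session or for fading that is correlated across rounds, and a converse with constants of practical size remains to be found.

\end{document}
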